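# Time and Lipschitz Thresholds for Exact Observability of Semilinear Wave Equations on a Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman and Terushkin gave Linear Matrix Inequalities (LMIs) under which the initial state of a semilinear wave equation on the unit $n$-cube can be recovered from the velocity on the Neumann faces. These LMIs require a Lipschitz constant $g_1<\pi/4$. We prove exact observability in every time $T>2\sqrt n$ if $g_1<\max\{1,n^{3/4}/56\}$, and if $g_1<\pi^2/4$ when $n=1$. The time $2\sqrt n$ cannot be lowered, and the order $n^{3/4}$ is optimal for systems of at least four equations. For $n\le4$, we show that all equations with Lipschitz constant $g_1$ are exactly observable in some finite time if and only if $g_1<n\pi^2/4$. In each observable case the state is recovered by a geometrically convergent sequence of linear least-squares problems.

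## 1 Introduction

The initial state of an exactly observable linear system can be recovered by iterating forward and backward observers [15]. This method was extended to globally Lipschitz semilinear wave equations by Fridman [8] in 1-D, and by Fridman and Terushkin [9] on the $n$-D hypercube. Theorem 2 of [9] gives LMIs for exact observability from the boundary velocity. They can be feasible only for Lipschitz constants $g_1<\pi/4$ (see Remark 1). In 2-D they give the time $3.28$ for $g_1=0$ and $38$ for $g_1=0.3$, whereas the minimal time for the linear equation is $2\sqrt2$.

If the boundary displacement is known, then bounded potentials of any size can be treated [5,10,16], and globally convergent reconstructions are available [14]. These results do not cover velocity measurements, which determine the boundary displacement only up to a function of $x$. Indeed, the equation with $f=n\pi^2z/4$ has a nonzero equilibrium, and its output vanishes. For a time-independent potential, the unknown function can be removed by differentiating in time. The difference of two semilinear solutions, however, has a time-dependent potential. For such potentials even the geometric control condition does not guarantee uniqueness, as shown for interior observation in [11]. To our knowledge, the conditions of [9] have not been improved.

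Our first result is exact observability in every time $T>2\sqrt n$ for $g_1<G_n$, where
$$G_1=\pi^2/4,\qquad G_n=\max\{1,\ n^{3/4}/56\}\quad(n\ge2).$$
This covers every pair $(g_1,T)$ allowed by [9], and the time is optimal. The result also holds for systems. For systems of at least four equations, the order $n^{3/4}$ is optimal.

Our second result concerns long observation intervals. Consider all nonlinearities whose slopes lie in a given closed interval of length less than $2\pi^2$. In every dimension, they are all exactly observable in finite time if and only if the interval contains no eigenvalue of $-\Delta$. For $n\le4$ this gives the exact threshold $g_1<n\pi^2/4$. For $n\ge2$ we do not prove that the optimal time and the optimal Lipschitz bound can be reached together.

We use weights supported outside a light cone, conformal deformations of such weights, and sums over several vertices. These ideas come from Alexakis and Shao [1] and Shao [16], and conformal multipliers go back to Morawetz [13]. In place of the observers of [9] we use a weighted least-squares contraction of the type developed in [3,14]. The new ingredients are the estimates that eliminate the unmeasured boundary displacement.

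*Notation:* $\Omega=[0,1]^n$, $\Gamma_D=\bigcup_p\{x_p=0\}$, $\Gamma_{N,p}=\{x_p=1\}$ and $\Gamma_N=\bigcup_p\Gamma_{N,p}$. The outer normal is $\nu$. The observation interval is shifted to $I=[-T/2,T/2]$, and $Q=\Omega\times I$, $\Sigma=\Gamma_N\times I$. We write $\|\cdot\|_A$ for the norm of $L^2(A)$, and $\Box=\partial_t^2-\Delta$. A *weight* is a bounded measurable function $w\ge0$ on $Q$, and $\|e\|_w^2=\int_Qw|e|^2$. Constants $C,K$ may change from line to line and do not depend on the function being estimated.

## 2 Weighted estimates for n-D wave equations

### 2.1 System under study

We consider, for $z(x,t)\in\mathbb R^d$,
$$
z_{tt}=\Delta z+f(z,x,t)\ \text{ in }Q,\qquad z|_{\Gamma_D}=0,\qquad \partial_\nu z|_{\Gamma_N}=0,\qquad y=z_t|_\Sigma. \tag{2.1}
$$
Here $f$ is measurable, $f(0,\cdot,\cdot)\in L^2(Q)$, and for some $g_0\in\mathbb R$ and $g_1\ge0$
$$
|f(z,x,t)-f(\bar z,x,t)-g_0(z-\bar z)|\le g_1|z-\bar z|. \tag{2.2}
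$$
The setting of [9] is $d=1$, $g_0=0$. Each initial state in $\mathcal H=H^1_{\Gamma_D}(\Omega)\times L^2(\Omega)$ generates a unique mild solution. The output $y$ is the distributional time derivative of $z|_\Sigma$.

**Definition 1** ([8,9]). System (2.1) is *exactly observable in time $T$* if:

1. a sequence converging in $\mathcal H$ to the initial state can be constructed from $y$;
2. the $\mathcal H$-distance between any two initial states is at most $C\|y-\bar y\|_\Sigma$, where $y,\bar y$ are their outputs.

Let $\mathcal W$ be the space of finite-energy mild solutions of $\Box e=F$, $F\in L^2(Q)$, under the boundary conditions of (2.1). Let $\mathcal W_0=\{e\in\mathcal W: e_t|_\Sigma\in L^2(\Sigma)\}$, and put $E(t)=\|\nabla e\|_\Omega^2+\|e_t\|_\Omega^2$. By Lemma 1 of [9],
$$
\|e\|_\Omega^2\le\|\nabla e\|^2_\Omega,\qquad \|e\|_{\Gamma_N}^2\le\|\nabla e\|^2_\Omega. \tag{2.3}
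$$
Since $|e(x,t)-e(x,t')|^2\le T\int_I|e_t|^2dt$, every interval $I'\subset I$ satisfies
$$
\|e\|_\Sigma^2\le \frac{2T}{|I'|}\|e\|_{\Gamma_N\times I'}^2+2T^2\|e_t\|_\Sigma^2. \tag{2.4}
$$

Given $\gamma>0$ and a weight $w$, set
$$
L=\Box-g_0,\qquad \mathcal D_w(e)=\|Le\|_w^2-\gamma^2\|e\|_w^2 .
$$
This expression is linear in $w$. If $\gamma\ge g_1$, it is nonpositive for the difference of two solutions of (2.1). Our main task is to find a weight $w$ and a constant $K$ such that
$$
\|e\|_\Sigma^2\le\mathcal D_w(e)+K\|e_t\|_\Sigma^2\qquad\forall e\in\mathcal W_0. \tag{2.5}
$$

It suffices to prove such inequalities for scalar $e$ and to sum over components. In estimates that involve only a compact interval $I'\subset\operatorname{int}I$, we may also take $e$ smooth. To see this, first mollify in time. The mollified functions converge in energy, their images under $\Box$ converge in $L^2(\Omega\times I')$, and their velocities converge in $L^2(\Gamma_N\times I')$. They are smooth in $t$ with values in the domain of $\Delta$, so their eigenfunction expansions converge in the same senses.

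### 2.2 A multiplier identity and auxiliary inequalities

In this subsection $g_0=0$ and $e$ is smooth and satisfies the boundary conditions. Let $\langle\cdot,\cdot\rangle$ be the Minkowski product with quadratic form $|x|^2-t^2$, and let $De=(\nabla e,-e_t)$. Then $\operatorname{div}De=-\Box e$, where the divergence is taken in $(x,t)$. We write $\mathbf i_1,\dots,\mathbf i_{n+1}$ for the coordinate vectors and $Ze$ for the derivative of $e$ along a field $Z$.

Fix $a>0$ and $0\le\kappa<1$. With $X=(x,t)$ define
$$
q=\langle X,X\rangle,\quad \ell=1-\kappa x_1,\quad s=\frac q\ell,\quad \sigma=\frac{\kappa^2s}4,\quad Z=\ell X+\frac\kappa2q\,\mathbf i_1 .
$$
On $\mathcal O=\{(x,t):x\in\Omega,\ q>0\}$ define
$$
\Lambda=\frac{2as^{a-1}}{\ell^2},\qquad b=\frac{n-1}2\ell+a(1+\sigma),\qquad N=Ze+be,
$$
$$
J=s^a\Big(N\,De-\tfrac12\langle De,De\rangle Z\Big)+\tfrac{n-1}4\kappa s^ae^2\,\mathbf i_1+\tfrac12\Lambda(b-\sigma)e^2Z .
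$$
For $\kappa=0$ we also allow $X=(x-x^0,t-t^0)$, with any vertex $(x^0,t^0)$ such that all $x_i^0\le0$. We always assume $\overline{\mathcal O}\subset\Omega\times\operatorname{int}I$, and we extend functions by zero outside $\mathcal O$.

**Lemma 1.** *In $\mathcal O$,*
$$
\operatorname{div}J=\Lambda N^2-s^aN\Box e+\Lambda\sigma\big[a-1+(a-2)\sigma\big]e^2. \tag{2.6}
$$
*Moreover,*
$$
2\int_{\mathcal O}\operatorname{div}J\le\int_\Sigma\big[W(e_t^2-|\nabla e|^2)+U_0e^2\big], \tag{2.7}
$$
*where $W=s^aZ_p$ and $U_0=\Lambda(b-\sigma)Z_p+\frac{n-1}2\kappa s^a\delta_{p1}$ on $\Gamma_{N,p}$.*

*Proof.* Direct differentiation gives
$$
D(s^a)=\Lambda Z,\qquad Zs=2s(1+\sigma),\qquad Z\ell=-\kappa Z_1=\ell(\ell-1-2\sigma),
$$
as well as $\operatorname{div}Z=(n+1)\ell$ and $\langle\partial_\xi Z,\xi\rangle=\ell\langle\xi,\xi\rangle$ for all vectors $\xi$. Hence
$$
\operatorname{div}(s^aZ)=2s^a(b+\ell),\quad \operatorname{div}(\Lambda Z)=2\Lambda(b+\sigma),\quad D(s^ab)=\Lambda(b+\sigma)Z-\tfrac{n-1}2\kappa s^a\mathbf i_1 .
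$$
In the divergence of the first term of $J$, the multiples of $\langle De,De\rangle$ cancel. The three terms of $J$ have the divergences
$$
\begin{aligned}
&-s^aN\Box e+\Lambda(N-be)(N+\sigma e)-\tfrac{n-1}2\kappa s^aee_{x_1},\\
&\tfrac{n-1}2\kappa s^aee_{x_1}-\tfrac{n-1}4\Lambda(Z\ell)e^2,\\
&\Lambda(b-\sigma)e(N+\sigma e)+\Lambda\big[\tfrac{n-1}4Z\ell+(a-1)\sigma(1+\sigma)\big]e^2 .
\end{aligned}
$$
Their sum is (2.6).

There is no flux through the cone. Indeed, $Zq=O(q)$, so $\langle J,Dq\rangle=O(q^a)$. The set $\{\varepsilon<q<2\varepsilon\}$ has measure $O(\varepsilon|\log\varepsilon|)$. A cutoff $\chi(q/\varepsilon)$ therefore produces an error $O(\varepsilon^a|\log\varepsilon|)$, and $\Lambda$ is integrable.

On $\Gamma_D$ we have $2J\cdot\nu=s^a(Z\cdot\nu)(\partial_\nu e)^2\le0$. On $\Gamma_{N,p}$, the quantity $2J\cdot\nu$ is the integrand in (2.7). $\square$

**Lemma 2.** *The inequality*
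$$
2\mathcal D_w(e)\ge\int_\Sigma\big[W(|\nabla e|^2-e_t^2)-Ue^2\big] \tag{2.8}
$$
*holds in each of the following cases.*

*(i) $\kappa=0$, the function $u=\gamma q/(4a)$ is at most $5/2$ on $\mathcal O$, and*
$$
c=c(u)=\frac{5u^2}{20-7u},\qquad w=\frac{\Lambda u(u+c)}{\gamma^2},\qquad U=\Lambda(b+2c)Z_p .
$$

*(ii) $a>2$, $\gamma^2\le\kappa^4a^2(a-2)$, $w=s^{2a}/(4\Lambda)$ and $U=U_0$.*

*Proof.* (i) Here $Z=X$ and $Xc=2uc'(u)$. We have
$$
2uc'-(u+c)^2=\frac{u^3(10-4u)}{(20-7u)^2}\ge0 .
$$
Also $\operatorname{div}(\Lambda ce^2X)=\Lambda[2ceN+(Xc)e^2]$. Put $F=\Box e/\gamma$, so that $q^aN\Box e=2\Lambda uNF$. By (2.6),
$$
\operatorname{div}(J+\Lambda ce^2X)+w\big(|\Box e|^2-\gamma^2e^2\big)\ge\frac{\Lambda}{u+c}\Big[c\big(N+(u+c)e\big)^2+u\big(N-(u+c)F\big)^2\Big]\ge0 .
$$
Integration as in (2.7) gives (2.8).

(ii) We have $\Lambda N^2-s^aN\Box e\ge-w|\Box e|^2$ and $\Lambda\sigma^2=a^2\kappa^4\ell^{-4}w$. Since $\ell\le1$, it follows that $\operatorname{div}J\ge-w(|\Box e|^2-\gamma^2e^2)$. Now apply (2.7). $\square$

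The tangential gradient appears in (2.8) with a favorable sign. The next lemma uses it to absorb the displacement, and reduces (2.5) to a time-independent inequality on each face. Let $\nabla'$ denote the tangential gradient, and let $\bar W=\int W\,dt$, $\bar U=\int U\,dt$.

**Lemma 3.** *Let $T>2\sqrt n$, and let $W,U$ be as in Lemma 2 with the vertex at the origin. Assume that for some $\delta>0$ and every $p$*
$$
\int_{\Gamma_{N,p}}\bar W|\nabla'\phi|^2\ge\int_{\Gamma_{N,p}}(\bar U+\delta)\phi^2 \tag{2.9}
$$
*for all smooth $\phi$ vanishing on $\Gamma_D$. Then (2.5) holds for some weight and some $K$.*

*Proof.* On $\Gamma_N$ we have $1\le|x|\le\sqrt n$. Thus $\bar W$ is bounded away from zero, and $\int(W+|\nabla'W|+U)\,dt$ is bounded. Let all time integrals run over $I'=[-\sqrt n,\sqrt n]$, and put
$$
\hat W=W/\bar W,\qquad \phi=\int\hat We\,dt,\qquad h^2=|I'|\int e_t^2\,dt .
$$
The substitution $t=|x|t'$ shows that $\phi$ is smooth. We have $|e-\phi|\le h$. Since $\int\nabla'\hat W\,dt=0$,
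$$
\nabla'\phi=\int\hat W\nabla'e\,dt+\int(\nabla'\hat W)(e-\phi)\,dt .
$$
By the inequalities of Jensen and Young, for every $\eta>0$,
$$
\bar W|\nabla'\phi|^2\le(1+\eta)\int W|\nabla e|^2dt+C_\eta h^2,
$$
$$
\int(U+\eta)e^2dt\le(1+\eta)(\bar U+\eta|I'|)\phi^2+C_\eta h^2 .
$$
Choose $\eta$ so small that $(1+\eta)^2(\bar U+\eta|I'|)\le\bar U+\delta$. Then (2.8) and (2.9) give
$$\eta\|e\|^2_{\Gamma_N\times I'}\le2\mathcal D_w(e)+C\|e_t\|_\Sigma^2.$$
Apply (2.4) and multiply $w$ by a constant. $\square$

### 2.3 Energy estimate from two traces

Estimates of the energy by both displacement and velocity are known [10]. We prove the version needed on the cube.

**Lemma 4.** *Let $T>2\sqrt n$, $g_0\in\mathbb R$ and $\gamma>0$. There are a weight $w$ with $\inf w>0$ and a constant $K$ such that*
$$
\sup_IE\le\mathcal D_w(e)+K\big(\|e\|_\Sigma^2+\|e_t\|_\Sigma^2\big)\qquad\forall e\in\mathcal W_0 .
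$$

*Proof.* Since $|\Box e|^2-2(\gamma^2+g_0^2)e^2\le2(|Le|^2-\gamma^2e^2)$ and $\gamma$ is arbitrary, we may assume $g_0=0$. Write $B=\|e\|_\Sigma^2+\|e_t\|_\Sigma^2$.

Choose $\varepsilon>0$ with $(1+2\varepsilon)\sqrt n+\varepsilon<T/2$. Consider the vertices $P_0=(-2\varepsilon,\dots,-2\varepsilon,0)$ and $P_j=P_0+\varepsilon\mathbf i_j$, $1\le j\le n+1$. For each of them, $q\ge3\varepsilon^2/4$ on the slab $S=\Omega\times[-\varepsilon/2,\varepsilon/2]$.

At each vertex apply Lemma 2(i), with $2\gamma$ in place of $\gamma$ and with $a\ge1$ large. This gives $4\gamma^2\|e\|_w^2\le\|\Box e\|_w^2+CB$, and hence
$$
\tfrac12\|\Box e\|_w^2+\gamma^2\|e\|_w^2\le\mathcal D_w(e)+CB .
$$
Since $w\ge q^{a+1}/(8a)$, Lemma 1 and Young's inequality give $\int\Lambda N^2\le C(\|\Box e\|_w^2+B)$. Therefore $\|Xe\|_S^2\le C\mathcal D_w(e)+CB$.

The fields $X$ belonging to $P_0$ and $P_j$ differ by $\varepsilon\mathbf i_j$. Summing over the vertices, we obtain a weight $w_1$ with
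$$
\int_{-\varepsilon/2}^{\varepsilon/2}E\,dt\le\mathcal D_{w_1}(e)+CB. \tag{2.10}
$$

The energy identity and (2.3) give
$$
|\dot E|\le(1+\gamma^2)E+\|\Box e\|_\Omega^2-\gamma^2\|e\|_\Omega^2. \tag{2.11}
$$
Multiply (2.11) by $\rho=|t|\exp(-\lambda|t|)$, where $\lambda=1+\gamma^2+4/\varepsilon$, and integrate by parts on each half of $I$. Discarding the nonnegative endpoint terms, we get
$$
\int_I\exp(-\lambda|t|)\Big(\frac{4|t|}\varepsilon-1\Big)E\,dt\le\mathcal D_\rho(e).
$$
Together with (2.10), this gives $\int_IE\le\mathcal D_{w_2}(e)+CB$ for some weight $w_2$. Finally, (2.11) implies
$$\sup_IE\le(T^{-1}+1+\gamma^2)\int_IE+\mathcal D_1(e).$$
The lemma follows with $w=1+(T^{-1}+1+\gamma^2)w_2$. $\square$

## 3 Exact observability in every time $T>2\sqrt n$

### 3.1 Iterative least-squares reconstruction

Assume that $T>2\sqrt n$ and that (2.5) holds for some $\gamma>g_1$. Adding a multiple of (2.5) to the inequality of Lemma 4, we obtain a weight $w$ with $\inf w>0$ and a constant $K>0$ such that
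$$
\sup_IE+\gamma^2\|e\|_w^2\le\|Le\|_w^2+K\|e_t\|_\Sigma^2\qquad\forall e\in\mathcal W_0. \tag{3.1}
$$
We allow noisy data $\tilde y=y+\varpi$ with $\varpi\in L^2(\Sigma)$. Put $\tilde f(z)=f(z,x,t)-g_0z$ and $z^{(0)}=0$, and define
$$
z^{(m+1)}=\operatorname*{argmin}_{\zeta\in\mathcal W}\Big\{\|L\zeta-\tilde f(z^{(m)})\|_w^2+K\|\zeta_t-\tilde y\|_\Sigma^2\Big\}. \tag{3.2}
$$
The cost is $+\infty$ if $\zeta_t|_\Sigma-\tilde y\notin L^2(\Sigma)$. Each step is a linear least-squares problem.

**Lemma 5.** *Under these assumptions, (2.1) is exactly observable in time $T$. The iteration (3.2) is well defined. With $\varrho=g_1^2/\gamma^2<1$, the energy $E^{(m)}$ of $z^{(m)}-z$ satisfies*
$$
\sup_IE^{(m)}\le\varrho^m\gamma^2\|z\|_w^2+\frac K{1-\varrho}\|\varpi\|_\Sigma^2,\qquad m\ge1. \tag{3.3}
$$

*Proof.* Let $e=z-\bar z$ be a difference of solutions with $y-\bar y\in L^2(\Sigma)$. Then $e\in\mathcal W_0$ and $|Le|\le g_1|e|$. Hence (3.1) gives $\sup_I E\le K\|y-\bar y\|_\Sigma^2$, which is part 2 of Definition 1.

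Equip $L^2(Q)\times L^2(\Sigma)$ with the squared norm $\|\cdot\|_w^2+K\|\cdot\|_\Sigma^2$. By (3.1), the map $e\mapsto(Le,e_t|_\Sigma)$ on $\mathcal W_0$ is injective and has closed range. The cost in (3.2) is finite exactly on $z+\mathcal W_0$, so the minimizer exists and is unique.

The image of $e^{(m+1)}=z^{(m+1)}-z$ is the orthogonal projection of $(\tilde f(z^{(m)})-\tilde f(z),\varpi)$ onto that range. Therefore (3.1) gives
$$
\sup_IE^{(m+1)}+\gamma^2\|e^{(m+1)}\|_w^2\le g_1^2\|e^{(m)}\|_w^2+K\|\varpi\|_\Sigma^2 .
$$
Induction proves (3.3). With $\varpi=0$ we obtain part 1 of Definition 1. $\square$

### 3.2 Conditions for exact observability

**Theorem 1.** *Let $n,d\ge1$. Put $G_1=\pi^2/4$ and $G_n=\max\{1,n^{3/4}/56\}$ for $n\ge2$.*

*(i) Let $f$ satisfy (2.2) with $g_0=0$ and $g_1<G_n$. Then (2.1) is exactly observable in every time $T>2\sqrt n$. Moreover, the iteration (3.2) satisfies (3.3) for some $\gamma>g_1$, $w$ and $K$ depending only on $n,T,g_1$.*

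*(ii) If $T<2\sqrt n$, then (2.1) with $f=0$ is not exactly observable in time $T$.*

*Proof.* (i) By Lemma 5, it suffices to prove (2.5) in the following three cases.

*Case 1: $n=1$ and any $\gamma<\pi^2/4$.* We solve the equation sideways, as in [17]. Let $\triangle(x,t)=\{(x',t'):|t'-t|<x'-x,\ x'<1\}$ and $\triangle=\triangle(0,0)$. Since $e_x(1,t)=0$, d'Alembert's formula gives on $\overline\triangle$
$$
e(x,t)=\tfrac12\big[e(1,t+1-x)+e(1,t-1+x)\big]-\tfrac12\int_{\triangle(x,t)}\Box e .
$$
Subtract the same formula at $(0,0)$, where $e=0$. This yields
$$
|e-\mathcal K\Box e|\le C\|e_t\|_\Sigma,\qquad \mathcal KF(x,t)=\tfrac12\int_{\triangle\setminus\triangle(x,t)}F. \tag{3.4}
$$
The kernel of $\mathcal K$ takes only the values $0$ and $\frac12$.

Let $\mu=\pi^2/4$ and $\varphi=\sin(\pi x/2)$. Applying (3.4) to $\varphi$ and to $x-x^2/2$, we find $\mathcal K\varphi=\varphi/\mu$ and $\mathcal K1=x-x^2/2\le\varphi$. Hence
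$$
\mathcal K^j1\le C\mu^{-j},\qquad (\mathcal K^*)^{j+1}1\le\tfrac12\int_\triangle(\mathcal K^*)^j1=\tfrac12\int_\triangle\mathcal K^j1\le C\mu^{-j}.
$$
Fix $\gamma'\in(\gamma,\mu)$, and put $h=\sum_{j\ge0}(\gamma'\mathcal K)^j1$ and $h^*=\sum_{j\ge0}(\gamma'\mathcal K^*)^j1$. Both functions are bounded and at least $1$. They satisfy $\gamma'\mathcal Kh\le h$ and $\gamma'\mathcal K^*h^*\le h^*$.

Let $w=h^*/h$ on $\triangle$ and $w=0$ elsewhere. As in Schur's test, the inequality $(\mathcal KF)^2\le\mathcal Kh\cdot\mathcal K(F^2/h)$ gives $\gamma'\|\mathcal KF\|_w\le\|F\|_w$. By (3.4), for some $\eta>0$,
$$
\eta\|\Box e\|_\triangle^2\le\mathcal D_w(e)+C\|e_t\|_\Sigma^2 .
$$
Evaluating (3.4) at $(1,0)$ gives $\|e\|_\Sigma^2\le C(\|\Box e\|_\triangle^2+\|e_t\|_\Sigma^2)$. These two bounds prove (2.5).

*Case 2: $n\ge2$ and $\gamma=1$.* We use Lemma 2(i) and verify (2.9). Let $r=|x|$, and note that
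$$
\int_{-r}^rq^\alpha dt=A_\alpha r^{2\alpha+1},\qquad \frac{A_\alpha}{A_{\alpha-1}}=\frac{2\alpha}{2\alpha+1}. \tag{3.5}
$$
Put $u_0=n/(4a)$. Each choice of $a$ below has $u_0\le5/2$. Since $c(u)/u^2$ is increasing, $c\le c(u_0)q^2/n^2$. By (3.5), inequality (2.9) follows if, for some $\delta>0$,
$$
\int r^{2a+1}|\nabla'\phi|^2\ge\int r^{2a-1}\Big[(2a+1)b+\Theta\frac{r^4}{n^2}+\delta\Big]\phi^2 \tag{3.6}
$$
on each face, where
$$
b=\frac{n-1}2+a,\qquad \Theta=4a\,c(u_0)\,\vartheta,\qquad \vartheta=\frac{2a+2}{2a+3}.
$$

If $a\le\frac12$, then $r^{2a-1}\le1\le r^{2a+1}$. By Wirtinger's inequality on the face and the bound $r^2\le n$, it then suffices that $(2a+1)b+\Theta<(n-1)\pi^2/4$.

- For $n=2$ take $a=\frac25$. Then $c(u_0)=\frac{25}{36}$ and $(2a+1)b+\Theta<1.62+0.82<\pi^2/4$.
- For $n=3$ take $a=\frac12$. Then $c(u_0)=\frac{45}{38}$ and $(2a+1)b+\Theta<3+1.78<\pi^2/2$.

For $n\ge4$ take $a=n/9$, so that $u_0=9/4$ and $c(u_0)<6$. Put $k=n-1$ and $\tau=r^2-1\in(0,k]$. Let $Y$ be the tangential field with components $Y_i=\frac12(x_i^{-1}-x_i)$, $i\ne p$. Expand $\int r^{2a+1}|\nabla'\phi-Y\phi|^2\ge0$ and integrate by parts. No edge terms arise, because $Y_i=0$ at $x_i=1$ and $\phi=0$ at $x_i=0$. Using $\sum_{i\ne p}x_i^{-2}\ge k^2/\tau$, we obtain
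$$
\int r^{2a+1}|\nabla'\phi|^2\ge\int r^{2a-1}R\,\phi^2,\qquad R=(1+\tau)\Big(\frac{k^2}{4\tau}+k-\frac\tau4\Big)-\Big(a+\frac12\Big)(k-\tau).
$$
Rearranging,
$$
R-(2a+1)b=\Big[\frac{k^2}{4\tau}+a\tau\Big]+\Big(k+\frac{1-\tau}4\Big)\tau+\Big[\frac{k^2}4-\frac{20k^2+31k+11}{81}\Big].
$$
The first bracket is at least $k\sqrt a\ge2k/3$, and the last is at least $-k/2$. Therefore
$$
R-(2a+1)b\ge\frac k6+\frac{3k+1}4\tau. \tag{3.7}
$$
On the other hand, with a uniform margin,
$$
\Theta\frac{r^4}{n^2}<\frac{8\vartheta}{3n}(1+\tau)^2\le\frac{8\vartheta}{3n}\big(1+(n+1)\tau\big).
$$
For $n=4$ we have $\vartheta<3/4$, so the last expression is at most $\frac12+\frac52\tau$. For $n\ge5$ it is at most $\frac8{15}+\frac{16}5\tau$. In both cases it does not exceed the right side of (3.7). This proves (3.6).

*Case 3: $n\ge144$ and $\gamma=n^{3/4}/56$.* Smaller $n$ need not be considered, since then $n^{3/4}/56<1$. Take $\kappa=\frac12$ and $a=\sqrt n/4\ge3$. Lemma 2(ii) applies, because
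$$\kappa^4a^2(a-2)\ge a^3/48=n^{3/2}/3072\ge\gamma^2.$$
Using $\ell\ge\frac12$ and $Z_1\ge\kappa q/2$, we find
$$
\frac UW\le\frac{a(n-1)}q+\frac{2a^2}{q\ell}+\frac{a(a-1)\kappa^2}{2\ell^2}+\frac{n-1}q\le\frac{(a+1)n+4a^2}q+\frac{a^2}2 .
$$
We have $W=\ell^{1-a}q^a$ for $p\ne1$, and $W=2^a(q^a/2+q^{a+1}/4)$ for $p=1$. Hence (3.5) gives
$$
\frac{\bar U}{\bar W}\le\frac76\cdot\frac{(a+1)n+4a^2}{r^2}+\frac{a^2}2,\qquad|\nabla'\log\bar W|\le\frac{3a}r+a .
$$
Put $\psi=\bar W^{1/2}\phi$. Then
$$\bar W|\nabla'\phi|^2\ge\tfrac12|\nabla'\psi|^2-\tfrac14|\nabla'\log\bar W|^2\psi^2.$$
Hardy's inequality in each tangential variable gives
$$
\int|\nabla'\psi|^2\ge\frac14\int\sum_{i\ne p}\frac{\psi^2}{x_i^2}\ge\frac{(n-1)^2}4\int\frac{\psi^2}{r^2}.
$$
Since $r^2\le n$ and $a+1\le4a^2/9$, we conclude that
$$
\int\big(\bar W|\nabla'\phi|^2-\bar U\phi^2\big)\ge\Big[\frac{(n-1)^2}8-a^2n\Big(1+\frac{14}{27}+\frac{55}{6n}\Big)\Big]\int\frac{\psi^2}{r^2}.
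$$
The bracket exceeds $0.12n^2-0.1n^2>0$. Thus (2.9) holds, and (i) is proved.

(ii) This is the classical geometric optics obstruction (cf. [2]). Let $\theta=(1,\dots,1)/\sqrt n$ and $\alpha_0=\alpha(x-t\theta)$, where $\alpha\ne0$ is smooth and supported in a small ball around $0$. Put
$$
v=\exp\big(i\lambda(\theta\cdot x-t)\big)\Big(\alpha_0+\frac{t\,\Box\alpha_0}{2i\lambda}\Big).
$$
Then $\Box v=O(\lambda^{-1})$ and $\partial_t\Box v=O(1)$ as $\lambda\to\infty$. Since $T<2\sqrt n$, the support of $v$ stays inside $(-1,1)^n$ for $t\in I$. After antisymmetrization in each $x_j$, the function $v$ vanishes on $\Gamma_D$ and near $\Gamma_N$. Its energy at $t=T/2$ is of order $\lambda^2$.

Let $\tilde v\in\mathcal W$ solve $\Box\tilde v=-\Box v$ with zero initial state. The energies of $\tilde v$ and $\tilde v_t$ are $O(1)$, so $\|\tilde v_t\|_\Sigma=O(1)$ by (2.3). The real and imaginary parts of $v+\tilde v$ then contradict part 2 of Definition 1. $\square$

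**Remark 1.** Theorem 1 covers every pair $(g_1,T^*)$ allowed by Theorem 2 of [9]. In the notation of that paper, the LMIs include $\Psi_2\le0$ and $\Phi<0$. Testing $\Psi_2$ on $(\pi\sqrt n/2,0,1)^T$ cancels $\lambda_1$ and gives $g_1<\pi/4<G_n$. The middle entry of $\Psi_2$ gives $\delta\le\chi$. The leading $2\times2$ minor of $\Phi$ gives $\tanh(\delta T^*)>2\sqrt n\chi$. Hence $T^*>2\sqrt n$. The iteration (3.2) differs from the forward and backward observers of [9], and we make no new claim about their convergence.

## 4 The largest admissible nonlinearity

Under the boundary conditions of (2.1), the spectrum of $-\Delta$ is
$$
\mathcal S=\Big\{\pi^2\sum_{i=1}^n\big(k_i+\tfrac12\big)^2:\ k_i=0,1,\dots\Big\},\qquad\min\mathcal S=\frac{n\pi^2}4 .
$$
We first show that a function with small Cauchy data on one face cannot be close to resonance, at any frequency.

**Lemma 6.** *For every $\lambda\in\mathbb R$ and every complex-valued $v$ in the domain of $\Delta$,*
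$$
\pi^4\|v\|_\Omega^2\le\|\Delta v+\lambda v\|_\Omega^2+2\pi^4\|v\|_{\Gamma_{N,1}}^2 .
$$

*Proof.* Expansion in the eigenfunctions of the variables $x_2,\dots,x_n$ only shifts $\lambda$, so we may take $n=1$. Write $v=\sum_{k\ge0}c_k(-1)^k\sqrt2\sin((k+\frac12)\pi x)$. Put $S=\sum c_k=v(1)/\sqrt2$ and $d_k=(k+\frac12)^2-\lambda/\pi^2$. We must show that
$$
\sum_k(d_k^2-1)|c_k|^2+4|S|^2\ge0. \tag{4.1}
$$
This is clear unless $|d_j|<1$ for some $j$. In that case $|d_k|>1$ for all $k\ne j$, because $d_{k+1}-d_k=2k+2$. We claim that
$$
\sum_k\frac1{d_k^2-1}\le-\frac14. \tag{4.2}
$$
Note that $\sum_{i\ge1}((2i+1)^2-1)^{-1}=\frac14$.

If $j\ge2$, the $j$-th term of (4.2) is at most $-1$, and $|d_{j\pm i}|>2i+1$. The sum is then at most $-\frac12$.

If $j\le1$, write $d_0=\epsilon-1$ and $d_1=\epsilon+1$, where $0<|\epsilon|<2$. The first two terms add up to $2/(\epsilon^2-4)\le-\frac12$. The others add up to at most $\frac14$, since $d_{1+i}>2i+1$. This proves (4.2).

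By the Cauchy–Schwarz inequality applied to $c_j=S-\sum_{k\ne j}c_k$,
$$
|c_j|^2\le\Big(\frac14+\sum_{k\ne j}\frac1{d_k^2-1}\Big)\Big(4|S|^2+\sum_{k\ne j}(d_k^2-1)|c_k|^2\Big).
$$
By (4.2), the first factor is at most $(1-d_j^2)^{-1}$. This gives (4.1). $\square$

The condition in the next theorem has the form of Dolph's nonresonance condition for stationary problems [6].

**Theorem 2.** *Let $n,d\ge1$, $g_0\in\mathbb R$ and $0\le g_1<\pi^2$.*

*(i) Assume that $[g_0-g_1,g_0+g_1]\cap\mathcal S=\emptyset$. Then there is $T_0=T_0(n,g_0,g_1)$ such that (2.1) is exactly observable in every time $T\ge T_0$, for every $f$ satisfying (2.2). Moreover, the iteration (3.2) satisfies (3.3) for some $\gamma>g_1$, $w$ and $K$ depending only on $n,T,g_0,g_1$.*

*(ii) Otherwise, there is a linear $f$ satisfying (2.2) for which (2.1) is not exactly observable in any time.*

*Proof.* (i) Choose $g_1<\gamma<\gamma'<\min\{\pi^2,\operatorname{dist}(g_0,\mathcal S)\}$ and $\theta\in(\gamma^2/\gamma'^2,1)$. Put $\omega_0^2=\operatorname{dist}(g_0,\mathcal S)-\gamma'$ and $L_\omega=-\Delta-\omega^2-g_0$.

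If $\omega^2\le\omega_0^2$, the spectral theorem gives $\gamma'\|v\|_\Omega\le\|L_\omega v\|_\Omega$. Hence also $\|v\|_{\Gamma_N}\le\|\nabla v\|_\Omega\le C\|L_\omega v\|_\Omega$. If $\omega^2>\omega_0^2$, we use Lemma 6 and $\|v\|^2_{\Gamma_N}\le\omega_0^{-2}\omega^2\|v\|^2_{\Gamma_N}$. It follows that there are $\delta,K>0$ such that, for all real $\omega$,
$$
\gamma^2\|v\|_\Omega^2+\delta\|v\|_{\Gamma_N}^2\le\theta\|L_\omega v\|_\Omega^2+K\omega^2\|v\|_{\Gamma_N}^2 .
$$

We pass to the time domain by a cutoff, as in [4]. Let $T\ge1$ and $\rho(t)=\rho_0(t/T)$, where $\rho_0\in C_c^\infty(-\frac12,\frac12)$, $0\le\rho_0\le1$, and $\rho_0=1$ on $[-\frac14,\frac14]$. Plancherel's theorem gives
$$
\gamma^2\|\rho e\|_Q^2+\delta\|\rho e\|_\Sigma^2\le\theta\|\rho Le+2\rho'e_t+\rho''e\|_Q^2+K\|\rho e_t+\rho'e\|_\Sigma^2 .
$$
By (2.3) and since $\theta<1$, the right side is at most
$$\|\rho Le\|_Q^2+2K\|e_t\|_\Sigma^2+CT^{-2}\int_IE.$$
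Using (2.4), we obtain
$$
\|e\|_\Sigma^2\le\frac4\delta\mathcal D_{\rho^2}(e)+K_T\|e_t\|_\Sigma^2+\frac{C_1}{T^2}\int_IE, \tag{4.3}
$$
where $C_1$ does not depend on $T$.

Now let $T$ be an integer multiple of $3\sqrt n$. Apply Lemma 4 on consecutive intervals of length $3\sqrt n$ and sum. This gives a weight $w_0$ and a constant $C_2$, independent of $T$, such that
$$
\int_IE\le\mathcal D_{w_0}(e)+C_2\big(\|e\|_\Sigma^2+\|e_t\|_\Sigma^2\big).
$$
Substitute this into (4.3), and choose $T=T_0$ with $T_0^2\ge2C_1C_2$. The term $\|e\|_\Sigma^2$ on the right is absorbed, and (2.5) follows. For $T>T_0$, extend the weight by zero and use (2.4). Lemma 5 completes the proof.

(ii) Let $\mu\in\mathcal S$ with $|\mu-g_0|\le g_1$, and take $f=\mu z$. An eigenfunction for $\mu$ is a nonzero equilibrium with $y=0$. $\square$

**Corollary 1.** *Let $n\le4$ and $g_0=0$. All systems (2.1) subject to (2.2) are exactly observable in some finite time if and only if $g_1<n\pi^2/4$. For $n=1$, every time $T>2$ suffices.*

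*Proof.* Since $n\pi^2/4\le\pi^2$, sufficiency follows from Theorem 2, and from Theorem 1 for $n=1$. The choice $f=n\pi^2z/4$ proves necessity. $\square$

For systems in high dimension, the first eigenvalue is no longer the threshold. The following construction changes the frequency in small steps, in the spirit of Meshkov [12] and of Duyckaerts, Zhang and Zuazua [7].

**Proposition 1.** *There is an absolute constant $C$ with the following property. For all $n\ge1$ and $d\ge4$, there is a measurable matrix function $M(x,t)$ of norm at most $Cn^{3/4}$ such that (2.1) with $f=Mz$ has a nonzero solution whose output vanishes for all $t\in\mathbb R$.*

*Proof.* It suffices to treat $\mathbb R^4=\mathbb C^2$. In this proof all constants $C$ are absolute. Put
$$
\xi_i=(x_i-\tfrac12)_+,\qquad V=\lambda\Big(1-16\sum_i\xi_i^4\Big)_+^3 .
$$
Then $V=\lambda$ on $[0,\frac12]^n$ and $V=0$ on $\Gamma_N$. The lowest eigenvalue of $-\Delta-V$ is positive for $\lambda=0$. It is nonpositive for $\lambda=4\pi^2n$, as the test function $\prod_i\sin2\pi x_i$ on $[0,\frac12]^n$ shows. Fix $\lambda\le4\pi^2n$ for which it vanishes, and let $\Phi$ be the ground state. By reflection across the faces, $\Phi\in C^3(\Omega)$ and $\Phi>0$ off $\Gamma_D$.

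We next bound $\nabla\Phi$. For a function $\theta(x_i)$, the difference $\Psi=\Phi_{x_i}-\theta\Phi$ satisfies
$$
(-\Delta-V-2\theta')\Psi=(V_{x_i}+\theta''+2\theta\theta')\Phi. \tag{4.4}
$$
It also satisfies the boundary conditions of (2.1) on the faces $x_j\in\{0,1\}$, $j\ne i$. Suppose that $\theta'<0$. If the right side of (4.4) and the values of $\Psi$ at $x_i\in\{0,1\}$ are nonnegative, then $\Psi\ge0$. This follows by testing (4.4) with the negative part of $\Psi$, since $-\Delta-V\ge0$. The same holds with all signs reversed.

We have $-10^4n\xi_i^3\le V_{x_i}\le0$. The choice $\theta=1/x_i$, for which $\Psi=0$ at $x_i=0$, gives $\Psi\le0$. The choice $\theta=-50[\sqrt n\,\xi_i^2+n^{1/4}(1+x_i)]$ has $\theta''+2\theta\theta'\ge10^4n\xi_i^3$, and gives $\Psi\ge0$. Thus
$$
|\Phi_{x_i}|\le C\big(\sqrt n\,\xi_i^2+n^{1/4}\big)\Phi\qquad\text{for }x_i\ge\tfrac12 .
$$
On the support of $V$ we have $\sum\xi_i^4\le1$. Hölder's inequality then gives $\sum\xi_i^3\le n^{1/4}$ and $\sum\xi_i^2\le n^{1/2}$. Therefore
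$$
|\nabla V\cdot\nabla\Phi|\le Cn^{3/2}\Phi,\qquad|\Delta V|\le Cn^{3/2},\qquad|\nabla V|^2\le Cn^2. \tag{4.5}
$$

Choose $0\le\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Let $\mathbf v_j=(1,0)$ for even $j$ and $\mathbf v_j=(0,1)$ for odd $j$. With $\delta=n^{3/4}$, set
$$
v=\sum_{j\ge0}\chi(V/\delta-j)\exp\big(i\sqrt{j\delta}\,t\big)\mathbf v_j,\qquad z=\Phi v .
$$
At each point at most two consecutive terms are nonzero, and they are orthogonal. Hence $|v|=1$ and $|v_{tt}+Vv|\le\delta$. Near $\Gamma_N$ we have $v=\mathbf v_0$, so $z$ satisfies the boundary conditions and $z_t|_{\Gamma_N}=0$. By (4.5),
$$
|\Box z|=\big|\Phi(v_{tt}+Vv-\Delta v)-2\nabla\Phi\cdot\nabla v\big|\le C\Big(\delta+\frac{n^{3/2}}\delta+\frac{n^2}{\delta^2}\Big)\Phi\le Cn^{3/4}|z| .
$$
Regarding $z$ as a vector in $\mathbb R^4$, take $M=(\Box z)z^T/|z|^2$ off $\Gamma_D$. $\square$

**Example 1.** Let $n=2$, $d=1$ and $g_0=0$, as in Example 1 of [9]. Table 1 compares the times in which all equations with Lipschitz constant $g_1$ are guaranteed to be exactly observable.

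*Table 1. Lipschitz constant and guaranteed observability time.*

| $g_1$ | LMIs of [9] | Theorem 1 and Corollary 1 |
|---|---|---|
| $0$ | $3.28$ | every $T>2\sqrt2\approx2.83$ |
| $0.01$ | $4.3$ | every $T>2\sqrt2$ |
| $0.1$ | $12.2$ | every $T>2\sqrt2$ |
| $0.3$ | $38$ | every $T>2\sqrt2$ |
| $\pi/4\le g_1<1$ | infeasible | every $T>2\sqrt2$ |
| $1\le g_1<\pi^2/2\approx4.93$ | infeasible | every sufficiently large $T$ |
| $g_1\ge\pi^2/2$ | infeasible | no such time exists |

## 5 Conclusions

For $g_1<G_n$, semilinear wave equations on the unit hypercube are exactly observable from the boundary velocity in every time above the linear threshold $2\sqrt n$. For $n\le4$, the Lipschitz threshold for observability in some finite time is exactly $n\pi^2/4$. For systems of at least four equations it has order $n^{3/4}$ as $n\to\infty$.

Three questions remain open: the critical time $T=2\sqrt n$, the minimal time when $n=2,3,4$ and $G_n\le g_1<n\pi^2/4$, and the exact Lipschitz threshold for a scalar equation when $n\ge5$.
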